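\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cW}{\mathcal W}
\newcommand{\fd}{\mathfrak d}
\newcommand{\fq}{\mathfrak q}
\newcommand{\cost}{\mathsf c}
\newcommand{\ind}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Minimax Segmentation of $L^\nu$-$m$-Approximable Functional Time Series}
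\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine which configurations of mean changes can be recovered from a functional time series with $L^\nu$-$m$-approximable errors, $\nu\ge2$. For every short-memory decay profile of the approximation coefficients, one explicit cost function governs the minimax risk of counting the changes and, once counting is possible, of dating all of them. The bounds are non-asymptotic and dimension-free. They allow a diverging number of changes and match up to constant factors in jump size, length and risk. A median scan followed by a vote attains them. When the coefficients decay like $M^{-\alpha}$, $\alpha>1/2$, the smallest recoverable jump at spacing $\Delta$ has order
$\{\log(n/\Delta)/\Delta\}^{1/2}+\Delta^{-\alpha}(n/\Delta)^{1/\nu}$.
The second term comes from rare bursts of noise. For bounded jumps we obtain a necessary and sufficient condition for consistent counting under the dependence assumption of Zhao and Feng. For jumps of fixed size, their spacing of order $n$ can be replaced by $n^{1/13}$ and by no smaller power. Finally, for $\nu>2$, $\alpha>1$ and segment lengths beyond a critical power of $n$, a trimmed ridge-regularized Hotelling scan detects a raised segment in each fixed direction with the exact constant of a Gaussian oracle that knows the direction and the covariance.
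\end{abstract}

\section{Introduction}

Ordered samples of curves arise whenever a long record is cut into days or years. A basic question about such a sample is whether its mean function stays the same. \citet{Berkes} tested for one change in independent curves. \citet{HK} introduced $L^\nu$-$m$-approximability, now the usual description of serial dependence for functional data, and \citet{ARS} used it to detect and date a change without dimension reduction. Ridge weighting by the long-run covariance was proposed by \citet{KRW} and \citet{ZF}; see \citet{LX} for high-dimensional vectors.

The theory for several changes is less complete. \citet{RZ} proved consistency of functional binary segmentation, and \citet{KDW} constructed multiscale confidence intervals. \citet{ZF} embedded their ridge statistics in wild binary segmentation. Their theorem requires a fixed number of changes, jumps bounded away from zero, and spacing proportional to the sample size $n$. Their first open problem is to allow many changes with shrinking relative spacing. The underlying question is how small and how close the changes may be under this kind of dependence, whatever method is used.

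For independent Gaussian errors the answer is known. Jumps of size $\kappa$ at spacing $\Delta$ can be recovered when $\kappa^2\Delta$ exceeds a multiple of $\log(n/\Delta)$ \citep{WYR,VFLR}. With only $\nu$ moments, guarantees based on partial sums involve powers of $n$; see \citet{CK}. For such methods this is natural. The largest error can be nearly $n^{1/\nu}$, and it moves the average of a window of length $\Delta$ by nearly $n^{1/\nu}/\Delta$. Robust procedures discount isolated outliers in independent data \citep{FR,LCWY}, and \citet{LGS} give minimax rates for testing one change under Gaussian temporal dependence. To our knowledge, the limits of segmentation under approximability were not known, even for scalar series.

This paper finds those limits. Approximability permits rare bursts during which the errors stay at a nonzero level, and a burst looks exactly like a pair of mean changes. The approximation coefficients determine how improbable a burst of given height and length must be. Several short bursts can also line up to form a long one. We show that bursts, chains of bursts and Gaussian fluctuation are the only obstructions.

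There are four contributions.
First, for every short-memory profile of approximation coefficients we give matching minimax bounds for counting the changes and, once counting is possible, for dating them simultaneously. No logarithmic factor is lost.
Second, for bounded jumps we characterize the sequences $(\kappa_n,\Delta_n)$ at which the number of changes can be estimated consistently for every error process in the classes of \citet{HK} and \citet{ZF}. For jumps of fixed size, the critical spacing in the first class is $n^{1/(1+\nu)}$. Over the parameter range of the second class the critical exponent is $1/13$, whereas outliers stop window averages at $1/4$.
Third, under polynomial decay we show that protection against bursts costs power even when the errors happen to be independent and Gaussian.
Fourth, under polynomial decay and for segments longer than the length at which bursts cease to matter, we recover the exact Gaussian detection constant with a trimmed ridge scan. One slowly vanishing ridge then serves every fixed direction of change.

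Several ingredients are borrowed. The robust centre is the metric median of means of \citet{NY} and \citet{HS}. Selection of the shortest significant intervals follows \citet{PCV} and \citet{Fr}. Telescoping over finite-memory approximations is the device behind the Nagaev inequalities of \citet{LXW}. That long excursions govern the large deviations of bounded, slowly mixing sequences is known from \citet{DGM}. The Gaussian constant in Section~\ref{sec:ridge} is classical \citep{ADH,CW}. The main new steps are a maximal inequality that is sharp for every profile (Lemma~\ref{lem:density}) and stationary processes showing that no estimator can improve on it (Lemmas~\ref{lem:plateau} and~\ref{lem:sites}).

Section~\ref{sec:model} describes the model and the procedure. Section~\ref{sec:main} states the minimax results, Section~\ref{sec:ridge} treats the ridge scan, and Section~\ref{sec:conclusion} concludes. The Appendix contains the auxiliary results and the proofs.

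\section{Model and methodology}
\label{sec:model}

Throughout, $\cH\ne\{0\}$ is a real separable Hilbert space with norm $\norm{\cdot}$, and $\psi\in\cH$ is a fixed unit vector. For a random element, $\norm{Z}_{L^\nu}=(\E\norm Z^\nu)^{1/\nu}$. Operator, Hilbert--Schmidt and trace norms carry the subscripts ${\rm op}$, ${\rm HS}$ and $1$. Intervals are sets of integers, and lengths are positive integers. The letters $c$ and $C$ denote positive constants whose values may change.

\subsection{Piecewise-constant means and approximable errors}

We observe
\[
 X_i=\mu_i+e_i\in\cH,\qquad i=1,\ldots,n.
\]
The deterministic mean is constant on each $(\tau_b,\tau_{b+1}]$, where $0=\tau_0<\tau_1<\cdots<\tau_J<\tau_{J+1}=n$. For $1\le b\le J$, put
\[
 \kappa_b=\norm{\mu_{\tau_b+1}-\mu_{\tau_b}}>0,\qquad
 \Delta_b=\min(\tau_b-\tau_{b-1},\tau_{b+1}-\tau_b).
\]
An interval \emph{contains the change} $\tau_b$ if it contains both $\tau_b$ and $\tau_b+1$. Let $\Theta_n(\kappa,\Delta)$ consist of all means, with any $J\ge0$, for which every $\kappa_b\ge\kappa$ and every $\Delta_b\ge\Delta$.

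The errors form a centered Bernoulli shift $e_i=\mathfrak G(\eta_i,\eta_{i-1},\ldots)$, $i\in\mathbb Z$, with independent and identically distributed innovations. The variable $e_{0,M}$ is obtained from $e_0$ by keeping $\eta_0,\ldots,\eta_{1-M}$ and replacing the earlier innovations by independent copies.

\begin{assumption}[Dependence profile]
\label{ass:profile}
Let $\nu\ge2$, and let $1=\fd_0\ge\fd_1\ge\cdots\ge0$ satisfy $\sum_{M\ge0}\fd_M/\sqrt{M+1}\le A$. The errors belong to the class $\mathcal P(\nu,\fd)$ defined by
\[
 \norm{e_0}_{L^\nu}\le1,\qquad
 \norm{e_0-e_{0,M}}_{L^\nu}\le\fd_M\quad(M\ge1).
\]
\end{assumption}

The normalization $\fd_0=1$ fixes the unit of measurement. The bound $A$ is our short-memory condition. It is weaker than the summability required by \citet{HK}. Since $\cH$ is arbitrary, the observations may be curves, numerical basis scores, or either of these in a fixed ridge norm.

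\subsection{The cost of imitating a segment}

For $\kappa>0$ and lengths $M,L$, define
\begin{equation}
 h_\kappa(M)=\max\Big\{1,\ \nu\log\frac{\kappa}{\fd_{M-1}}\Big\},
 \qquad
 \cost(\kappa,L)=\min\Big\{\kappa^2L,\ \min_{1\le M\le L}\frac LM\,h_\kappa(M)\Big\},
 \label{eq:cost}
\end{equation}
where $h_\kappa(M)=\infty$ if $\fd_{M-1}=0$. The profile allows a burst of height $\kappa$ and length $M$ to have probability about $e^{-h_\kappa(M)}$. Covering $L$ indices takes $L/M$ such bursts. Gaussian noise produces the same average height with probability $e^{-c\kappa^2L}$. Thus $\cost(\kappa,L)$ is the negative log-probability of the cheapest imitation of a segment.

The cost is nondecreasing in both arguments. For the second argument, note that $(L'/M)h_\kappa(M)\ge h_\kappa(L)$ when $L<M\le L'$.

\subsection{Median scan and refinement by voting}

Write $\bar X_i(\ell)=\ell^{-1}\sum_{j=0}^{\ell-1}X_{i-j}$, and define $\bar e_i(\ell)$ likewise. The \emph{medoid} of a finite list of points is the member around which the smallest closed ball holds more than half of the list. All ties are broken by the smallest index. Let $K=K(\nu,A)$ be the constant of Lemma~\ref{lem:density}.

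\begin{algorithm}[Median scan with voting]
\label{alg:scan}
The inputs are a finite set $\cL$ of lengths and numbers $t_L>0$ with $t_L^2L\ge2$.
\begin{enumerate}[leftmargin=2em]
\item For $L\in\cL$ and $1\le j\le\lfloor n/L\rfloor$, let $I_{L,j}=((j-1)L,jL]$. Let $\widehat m_{L,j}$ be the medoid of the moving averages of length $\lceil t_L^{-2}\rceil$ that use only observations in $I_{L,j}$.
\item For $3\le j\le\lfloor n/L\rfloor-2$, flag $H_{L,j}=I_{L,j-1}\cup I_{L,j}\cup I_{L,j+1}$ if
\[
 \norm{\widehat m_{L,j+1}-\widehat m_{L,j-1}}>200Kt_L.
\]
Go through the flagged intervals by increasing length. Select each one that is disjoint from those already selected. Their number is $\widehat J$.
\item For a selected $H=H_{L,j}$, put $\widehat m^\pm=\widehat m_{L,j\pm2}$ and $\widehat\kappa=\norm{\widehat m^+-\widehat m^-}$. If $\widehat\kappa<8Kt_L$, return $jL$ as the location. Otherwise let $\widehat t$ be the element of $2^{\mathbb Z}$ with $\widehat\kappa/(8K)<\widehat t\le\widehat\kappa/(4K)$. For $i\in H$, set $v_i=1$ if $\bar X_i(\lceil\widehat t^{\,-2}\rceil)$ is strictly closer to $\widehat m^+$ than to $\widehat m^-$, and set $v_i=-1$ otherwise. Return the $k\in H$ that minimizes $\sum_{i\in H,\,i\le k}v_i$.
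\end{enumerate}
\end{algorithm}

\section{Main theoretical results}
\label{sec:main}

\subsection{Finite-sample guarantees and minimax risk}

Call the change $\tau_b$ \emph{visible} if $6L\le\Delta_b$ and $\kappa_b>206Kt_L$ for some $L\in\cL$.

\begin{theorem}[Multiscale recovery and localization]
\label{thm:upper}
Under Assumption~\ref{ass:profile}, there is an event $\cE$, determined by the errors, with
\begin{equation}
 \Pp(\cE^c)\le\sum_{L\in\cL}\frac nL\exp\{-\cost(t_L,\lceil L/K\rceil)\},
 \label{eq:level}
\end{equation}
such that the following holds for every piecewise-constant mean.
\begin{enumerate}[label=(\alph*)]
\item On $\cE$, every selected interval contains a change. Every visible change lies in exactly one selected interval, which contains no other change. In particular, $\widehat J=J$ on $\cE$ if all changes are visible.
\item If $\tau_b$ is visible and $\widehat\tau_b$ is the location returned for its interval, then for every integer $r\ge1$,
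\[
 \Pp(\cE,\ |\widehat\tau_b-\tau_b|\ge r)
 \le55\exp\{-\cost(\kappa_b/(10K),\lceil r/K\rceil)\}.
\]
\end{enumerate}
\end{theorem}

The theorem places no restriction on the number of changes or on the largest jump. To assess its sharpness, define the counting risk
\[
 R_{\rm cnt}=\inf_{\widehat J}\ \sup_{e\in\mathcal P(\nu,\fd)}\ \sup_{\mu\in\Theta_n(\kappa,\Delta)}\Pp(\widehat J\ne J).
\]
Let $R_{\rm loc}(J,r)$ be the corresponding minimax probability of $\{\max_b|\widehat\tau_b-\tau_b|\ge r\}$ over the means in $\Theta_n(\kappa,\Delta)$ with exactly $J$ changes.

\begin{theorem}[Minimax risk for every profile]
\label{thm:minimax}
Suppose Assumption~\ref{ass:profile} holds, $\kappa>0$ and $6\le\Delta\le n/10$. There is an integer $C=C(\nu,A)$ such that, with
\[
 \underline\pi(L)=e^{-\cost(C\kappa,\,CL)},\qquad
 \overline\pi(L)=e^{-\cost(\kappa/C,\,\lceil L/C\rceil)},
\]
we have
\begin{equation}
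 \frac1C\min\Big\{1,\frac n\Delta\,\underline\pi(\Delta)\Big\}
 \le R_{\rm cnt}\le C\,\frac n\Delta\,\overline\pi(\Delta).
 \label{eq:cnt}
\end{equation}
If also $J,r\ge1$, $5r\le\Delta$ and $3J\Delta\le n$, then
\begin{equation}
 \frac1C\min\{1,J\,\underline\pi(r)\}
 \le R_{\rm loc}(J,r)\le CJ\,\overline\pi(r)+C\,\frac n\Delta\,\overline\pi(\Delta).
 \label{eq:loc}
\end{equation}
Both upper bounds are attained by one procedure that depends only on $(\nu,A,\kappa,\Delta)$. Each lower bound holds for a single error law, which may be known to the estimator.
\end{theorem}

Counting is therefore possible when the cost at length $\Delta$ exceeds $\log(n/\Delta)$. All changes can then be dated to within the length at which the cost reaches $\log J$. For a fixed jump size, \eqref{eq:cost} gives the following orders.

\begin{center}
\begin{tabular}{llll}
\toprule
Profile $\fd_M$ & Cost at length $L$ & Critical spacing & Largest dating error\\
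\midrule
independent or geometric & $\asymp L$ & $\log n$ & $\log(2J)$\\
$\exp(-M^\varrho)$, $0<\varrho<1$ & $\asymp L^\varrho$ & $(\log n)^{1/\varrho}$ & $\{\log(2J)\}^{1/\varrho}$\\
$(M+1)^{-\alpha}$, $\alpha>1/2$ & $\nu\alpha\log L+O(1)$ & $n^{1/(1+\nu\alpha)}$ & $J^{1/(\nu\alpha)}$\\
\bottomrule
\end{tabular}
\end{center}

\begin{corollary}[Polynomial decay]
\label{cor:poly}
In Theorem~\ref{thm:minimax}, let $\fd_M=(M+1)^{-\alpha}$ with $\alpha>1/2$, and put
\[
 \kappa^*=\sqrt{\frac{\log(n/\Delta)}{\Delta}}+\frac1{\Delta^\alpha}\Big(\frac n\Delta\Big)^{1/\nu},
 \qquad
 r^*=\frac{\log(2J)}{\kappa^2}+\Big(\frac{J^{1/\nu}}\kappa\Big)^{1/\alpha}.
\]
For $0<\gamma<1$ there are constants $c=c(\nu,\alpha)$ and $C_\gamma=C_\gamma(\nu,\alpha)$ with the following properties. If $\kappa\le c\kappa^*$, then $R_{\rm cnt}\ge c$. If $r\le cr^*$, then $R_{\rm loc}(J,r)\ge c$. If $\kappa\ge C_\gamma\kappa^*$, then $R_{\rm cnt}\le\gamma$, and $R_{\rm loc}(J,r)\le\gamma$ whenever $r\ge C_\gamma r^*$.
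\end{corollary}

Up to a logarithm, the two terms of $\kappa^*$ cross at $\Delta=n^{\vartheta_*}$, where
\begin{equation}
 \vartheta_*=\frac1{1+\nu(\alpha-1/2)}.
 \label{eq:critical}
\end{equation}
At larger powers of $n$ the Gaussian rate is attainable. At smaller powers every estimator misses it by a polynomial factor.

\subsection{A necessary and sufficient condition for consistency}

The least favourable law in Theorem~\ref{thm:minimax} varies with $n$. The same limits apply when the error process is fixed. Let $\mathcal A(\nu,\beta)$ be the class of centered Bernoulli shifts with
\[
 \E\norm{e_0}^\nu<\infty,\qquad
 \sum_{M\ge1}(1+M)^\beta\norm{e_0-e_{0,M}}_{L^\nu}<\infty.
\]

\begin{theorem}[Exact condition for consistent counting]
\label{thm:iff}
Let $\nu\ge2$ and $\beta\ge0$. Let $\kappa_n>0$ be bounded and $6\le\Delta_n\le n/10$. There are estimators $\widehat J_n$ such that
\[
 \sup_{\mu\in\Theta_n(\kappa_n,\Delta_n)}\Pp(\widehat J_n\ne J)\longrightarrow0
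 \quad\text{for every error process in }\mathcal A(\nu,\beta)
\]
if and only if
\begin{equation}
 \frac{\kappa_n^2\Delta_n}{\log(n/\Delta_n)}\longrightarrow\infty
 \qquad\text{and}\qquad
 \liminf_{n\to\infty}\frac{\kappa_n^\nu\,\Delta_n^{1+\nu(\beta+1)}}{n}>0.
 \label{eq:iff}
\end{equation}
If either condition fails, one fixed process in $\mathcal A(\nu,\beta)$ defeats every sequence of estimators.
\end{theorem}

The case $\beta=0$ is the class of \citet{HK}. Assumption~3.1 of \citet{ZF} asks for some $\nu>4$ and $\beta\ge2$, in a Sobolev norm. It implies membership in $\mathcal A(4,2)$ for the $L^2$ norm, so spacing $n^{1/13}$ suffices for jumps of fixed size. Our counterexamples are scalar multiples of $\psi$, which may be taken smooth, so they also satisfy the Sobolev version. Letting $\nu\downarrow4$ shows that no smaller exponent covers that assumption.

\subsection{Limits of adaptation}

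Suppose $\fd_M=(M+1)^{-\alpha}$ and $(\kappa,\Delta)$ is unknown. Take for $\cL$ all powers of two up to $n/6$, and set
\[
 t_L=C\Big[\Big\{\frac{\log(n/(L\gamma))}{L}\Big\}^{1/2}
 +\frac1{L^\alpha}\Big(\frac{n\log n}{L\gamma}\Big)^{1/\nu}\Big].
\]
For large $C$, formula \eqref{eq:polycost} below shows that \eqref{eq:level} is at most $\gamma$. Relative to $\kappa^*$, the burst term has gained a factor $(\log n)^{1/\nu}$. The next result shows that the burst part of the sum in \eqref{eq:level} is unavoidable. Here and below, $g_i$ are independent standard normal variables.

\begin{theorem}[Price of protection against bursts]
\label{thm:adapt}
Let $\nu\ge2$, $\fd_M=(M+1)^{-\alpha}$ with $\alpha>1/2$, and $0\le\sigma\le1/(2\norm{g_0}_{L^\nu})$. Let $\cL$ be a set of powers of two not exceeding $n/10$, and let $t_L>0$. Consider a test with the following properties.
\begin{enumerate}[label=(\roman*)]
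\item It rejects with probability at most $\gamma$ for every constant mean and all errors in $\mathcal P(\nu,\fd)$.
\item When $e_i=\sigma g_i\psi$, it rejects with probability at least $1/2$ for every mean $\mu+t_L\psi\ind(i\in I)$ with $\mu\in\cH$, $L\in\cL$, and $I\subset(L,n-L]$ an interval of length between $L$ and $2L$.
\end{enumerate}
Then, for some $c=c(\nu,\alpha)$,
\[
 \gamma\ge c\min\Big\{1,\ \sum_{L\in\cL}\frac nL\,(t_LL^\alpha)^{-\nu}\Big\}.
\]
\end{theorem}

A test of small level that covers on the order of $\log n$ scales must thus pay the factor $(\log n)^{1/\nu}$ at one of them. It also cannot regain the Gaussian rate on short segments by learning from the data that the errors are independent.

\section{The exact constant by a trimmed ridge scan}
\label{sec:ridge}

We now fix the error process and consider segments longer than $n^{\vartheta_*}$.

\begin{assumption}[Fixed process with polynomial decay]
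\label{ass:fixed}
For some $\nu>2$ and $\alpha>1$, $\E\norm{e_0}^\nu<\infty$ and $\norm{e_0-e_{0,M}}_{L^\nu}=O(M^{-\alpha})$. The long-run covariance $\Omega=\sum_{u\in\mathbb Z}\E(e_u\otimes e_0)$ is nonzero. The number $\vartheta$ satisfies $\vartheta_*<\vartheta<1$, with $\vartheta_*$ as in \eqref{eq:critical}.
\end{assumption}

Following \citet{ZF}, define the ridge signal energy
\[
 \fq_a(f)=\langle f,\{\Omega+a\tr(\Omega)\Id\}^{-1}f\rangle.
\]
As $a\downarrow0$ it increases to the squared Mahalanobis norm $\fq_0(f)\in[0,\infty]$. We use $a_n=(\log n)^{-1/2}$.

\subsection{Construction}

Put $m=\lceil n^{\vartheta/2}\rceil$ and $N=\lfloor n/(2m)\rfloor$. We estimate $\Omega$ from truncated block differences:
\[
 Y_j=\frac1{\sqrt{2m}}\sum_{i=1}^m\{X_{(2j-1)m+i}-X_{(2j-2)m+i}\},
 \qquad
 \widehat\Omega=\frac1N\sum_{j=1}^NY_j\otimes Y_j\,\ind(\norm{Y_j}\le n^{\vartheta/8}).
\]
Let $\widehat\fq$ be $\fq_{a_n}$ with $\widehat\Omega$ in place of $\Omega$. Set $\widehat\fq=0$ if $\widehat\Omega=0$.

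For each power of two $L\ge n^\vartheta/4$, take the intervals $(s,t]\subset(0,n]$ with length between $L$ and $4L$ and with $s,t$ multiples of $\lceil L/\log n\rceil$. Call the resulting family $\mathcal I_n$. Put
\[
 k=\lceil e^{\sqrt{\log n}}\rceil,\qquad T=\sqrt k/(\log n)^3.
\]
For $I\in\mathcal I_n$, average the observations over the first $k$ consecutive blocks of $I$ of length $\ell=\lfloor|I|/k\rfloor$. Let $\widehat\mu_I$ be the mean of those block averages that lie within $T/\sqrt\ell$ of their medoid. Define the ellipsoid
\[
 \mathcal C_I=\Big\{f\in\cH:\ \{|I|\,\widehat\fq(\widehat\mu_I-f)\}^{1/2}
 \le\sqrt{2\log(n/|I|)}+(\log n)^{1/3}\Big\}.
\]
The scan rejects a constant mean if two of these ellipsoids are disjoint.

\subsection{Validity and the oracle boundary}

\begin{theorem}[Gaussian oracle constant]
\label{thm:ridge}
Suppose Assumption~\ref{ass:fixed} holds. Let $0<\epsilon<1$ and $n^\vartheta\le\Delta_n\le n^{1-\epsilon}$.
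\begin{enumerate}[label=(\alph*)]
\item Uniformly over means with at most $n^{1-\vartheta}$ changes, the following has probability tending to one: for every $I\in\mathcal I_n$ on which the mean is constant, its value lies in $\mathcal C_I$. In particular, the level of the scan tends to zero.
\item Suppose $\mu_i=\mu+\delta_n\ind(i\in I_n)$ for an interval $I_n\subset(0,n]$ of length $\Delta_n$. If
$\Delta_n\fq_{a_n}(\delta_n)\ge(2+\epsilon)\log(n/\Delta_n)$,
then the scan rejects with probability tending to one.
\item Suppose the errors are independent $N(0,\Omega)$ and
$\Delta_n\fq_0(\delta_n)\le(2-\epsilon)\log(n/\Delta_n)$.
Then the smallest power of any test over the positions of $I_n$ exceeds its level by at most $o(1)$, even if $\mu$, $\Omega$, $\delta_n$ and $\Delta_n$ are known.
\end{enumerate}
\end{theorem}

Part (c) is the classical benchmark and is included for comparison. If $\delta_n$ is a multiple of a fixed $\delta$ with $\fq_0(\delta)<\infty$, then $\fq_{a_n}(\delta_n)/\fq_0(\delta_n)\to1$, so (b) and (c) match. In this regime there is no first-order gain from tuning the ridge to the direction, unlike the single-change regime of \citet{ZF}.

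Trimming is essential. Without it, one error of size nearly $n^{1/\nu}$ can violate the Gaussian threshold on windows polynomially shorter than $n^{2/\nu}$. For $(\nu,\alpha)=(4,3)$, trimming lowers this exponent from $1/2$ to $\vartheta_*=1/11$. Theorem~\ref{thm:adapt} shows that no test of small level over $\mathcal P(\nu,\fd)$ has Gaussian-order power at a smaller exponent.

\section{Conclusion}
\label{sec:conclusion}

Under approximability, the difficulty of segmentation is described by the cost \eqref{eq:cost} of imitating a segment. This gives the minimax spacing, jump size and dating error for every short-memory profile. It settles, in optimal form, the problem of many closely spaced changes posed by \citet{ZF}, and the proof needs no strong approximation.

The results are theoretical. The constant $K$ is far too large for direct use, and no numerical study is reported. The exact constant is obtained for detecting one raised segment, not for counting. Practical calibration and long-memory profiles remain open.

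\appendix

\section{Auxiliary results for the main theorems}

\subsection{Tools for the upper bounds}

\begin{lemma}[Medoid]
\label{lem:medoid}
If more than half of a list lies within $t$ of $f$, then its medoid lies within $3t$ of $f$.
\end{lemma}

Put $e_i^{(M)}=\E(e_i\mid\eta_i,\ldots,\eta_{i-M+1})$, with $e_i^{(0)}=0$ and $e_i^{(\infty)}=e_i$.

\begin{lemma}[Finite-memory approximation]
\label{lem:approx}
Under Assumption~\ref{ass:profile}, for $0\le M<M'\le\infty$ and $\ell\ge1$,
\[
 \norm{e_i^{(M')}-e_i^{(M)}}_{L^\nu}\le\fd_M,\qquad
 \Big\|\sum_{i=1}^\ell e_i^{(M')}\Big\|_{L^2}\le2A\sqrt\ell.
\]
\end{lemma}

\begin{lemma}[Density of large moving averages]
\label{lem:density}
There is $K=K(\nu,A)\ge4$ such that, under Assumption~\ref{ass:profile}, for every $\kappa>0$ and $L_0\ge1$, with $\ell=\lceil\kappa^{-2}\rceil$,
\[
 \Pp\Big[\#\{i\in(-L,L]:\norm{\bar e_i(\ell)}>K\kappa\}>\frac L4\ \text{ for some }L\ge L_0\Big]
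 \le e^{-\cost(\kappa,\lceil L_0/K\rceil)}.
\]
\end{lemma}

\subsection{Tools for the lower bounds}

The \emph{plateau process} with parameters $(\kappa,M,p)$, $0<p\le1/2$, is defined as follows. Declare each interval in $\mathbb Z$ of length at most $M$ open with probability $p/M^2$, independently. Let $V_i$ indicate that $i$ lies in an open interval, and put $e_i=\kappa(V_i-\E V_i)\psi$. This is a Bernoulli shift, with $\eta_i$ recording the states of the intervals whose first point is $i$.

\begin{lemma}[Plateau process]
\label{lem:plateau}
For this process, $e_{0,M'}=e_0$ when $M'\ge M$, and
\begin{equation}
 \max\{\norm{e_0}_{L^\nu},\ \norm{e_0-e_{0,M'}}_{L^\nu}\}\le\kappa(2p)^{1/\nu}
 \quad\text{for all }M'\ge1.
 \label{eq:plateaunorm}
\end{equation}
Let $M\le5L$ and $\cW=(0,5L]$. Let $\mathcal N$ be the event that no open interval meets both $\cW$ and its complement. Put $q=p/200$ if $M=5L$, and $q=p^{300L/M}/25$ otherwise. Then, for every nonempty interval $I\subset\cW$,
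\[
 \Pp(\mathcal N,\ V=0\text{ on }\cW)\ge q,\qquad
 \Pp(\mathcal N,\ V=\ind_I\text{ on }\cW)\ge q/L^2.
\]
\end{lemma}

\begin{lemma}[Ambiguous windows]
\label{lem:sites}
Let the errors be a plateau process with $M\le5L$, and let $q$ be as in Lemma~\ref{lem:plateau}. Alternatively, let $e_i=\sigma g_i\psi$ with $\sigma>0$, and let $q=\frac12\exp(-2\kappa^2L/\sigma^2)$. The following holds for every possibly randomized estimator.
\begin{enumerate}[label=(\alph*)]
\item If $L=\Delta\le n/10$, the largest probability of $\widehat J\ne J$ over $\Theta_n(\kappa,\Delta)$ is at least $\frac14\min\{1,q\lfloor n/(10\Delta)\rfloor\}$.
\item If $L=r$, $5r\le\Delta$ and $3J\Delta\le n$, the largest probability of $\max_b|\widehat\tau_b-\tau_b|\ge r$ over the means in $\Theta_n(\kappa,\Delta)$ with $J$ changes is at least $\frac14\min(1,qJ)$.
\end{enumerate}
\end{lemma}

\subsection{Tools for the ridge scan}

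\begin{lemma}[Covariance estimate and trimmed mean]
\label{lem:trim}
Under Assumption~\ref{ass:fixed}, there are $c,C>0$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item Uniformly over means with at most $n^{1-\vartheta}$ changes, $\sup_{f\ne0}|\widehat\fq(f)/\fq_{a_n}(f)-1|=O_\Pp(n^{-c})$.
\item For large $n$, if the mean equals $\mu$ on $I\in\mathcal I_n$ and $0<x\le2\log n$, then
\[
 \Pp\Big[\{|I|\,\fq_{a_n}(\widehat\mu_I-\mu)\}^{1/2}>\sqrt{2x}+C(\log n)^{1/4}\Big]
 \le e^{-x}+\frac{|I|}n\,n^{-c}.
\]
\end{enumerate}
\end{lemma}

\section{Proofs for the median scan}

\subsection{Proofs of Lemmas~\ref{lem:medoid} and~\ref{lem:approx}}

A ball of radius $2t$ around any member within $t$ of $f$ holds more than half of the list. Hence the ball of radius $2t$ around the medoid does too. That ball therefore contains a member within $t$ of $f$, which proves Lemma~\ref{lem:medoid}.

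For $M\ge1$, $e_0-e_0^{(M)}$ is the conditional expectation of $e_0-e_{0,M}$ given the original innovations. Hence $\norm{e_0-e_0^{(M)}}_{L^\nu}\le\fd_M$, and this also holds for $M=0$. Conditioning on the last $M'$ innovations gives the first bound in Lemma~\ref{lem:approx}.

Put $G_{i,M}=e_i^{(M+1)}-e_i^{(M)}$ and $b_M=\norm{G_{0,M}}_{L^2}$. For fixed $M$, the $G_{i,M}$ are martingale differences in decreasing $i$. The second norm in the lemma is thus at most $\sqrt\ell\sum_Mb_M$. For fixed $i$ they are orthogonal in $M$, so $\sum_{j\ge M}b_j^2\le\fd_M^2$. Cauchy--Schwarz on the ranges $2^s-1\le M<2^{s+1}-1$ and monotonicity of $\fd$ give
\[
 \sum_{M\ge0}b_M\le\sum_{s\ge0}2^{s/2}\fd_{2^s-1}
 \le2\sum_{M\ge0}\frac{\fd_M}{\sqrt{M+1}}\le2A.
\]
This proves Lemma~\ref{lem:approx}.

\subsection{Proof of Lemma~\ref{lem:density}}

Write $\bar e_i=\bar e_i(\ell)$, $r=\lceil L_0/K\rceil$ and $x=\cost(\kappa,r)$. For stationary events $E_i$, the maximal ergodic inequality, applied in each time direction, gives
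\begin{equation}
 \Pp\big[\#\{i\in(-L,L]:E_i\text{ occurs}\}>\phi L\text{ for some }L\ge1\big]\le4\Pp(E_0)/\phi.
 \label{eq:hopf}
\end{equation}
If $x\le1$, Lemma~\ref{lem:approx} gives $\Pp(\norm{\bar e_0}>K\kappa)\le(2A/K)^2$. If $x>1$ and $r=1$, then $\kappa>1$, $\ell=1$ and $x\le\nu\log\kappa$, so this probability is at most $K^{-\nu}e^{-x}$. In both cases \eqref{eq:hopf} proves the claim for large $K$. Assume from now on that $x>1$ and $r\ge2$. Then $L_0\ge Kr/2\ge2r$.

\emph{Step 1: decomposition by memory length.}
Put $\theta=x/r$ and $u=\lfloor1/\theta\rfloor+1$. Since $1/r<\theta\le\kappa^2$, we have $\theta u>1$ and $\ell\le u\le r$. For $u\le M\le r$, \eqref{eq:cost} gives $h_\kappa(M)\ge\theta M>1$, and hence
\begin{equation}
 (\fd_{M-1}/\kappa)^\nu\le e^{-\theta M}.
 \label{eq:decay}
\end{equation}
Let $u_s=2^su$, let $S$ be the first $s$ with $u_s\ge r$, and put $M_s=\min(u_s,r)-1$. Note that $u_S<2r$. Let $\bar e_i^{(M)}$ be the moving average of $e^{(M)}$. Then $\bar e_i=\sum_{s=0}^SD_{s,i}+D_{\infty,i}$, where
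\[
 D_{0,i}=\bar e_i^{(M_0)},\qquad
 D_{s,i}=\bar e_i^{(M_s)}-\bar e_i^{(M_{s-1})}\quad(1\le s\le S),\qquad
 D_{\infty,i}=\bar e_i-\bar e_i^{(r-1)}.
\]
Call $i$ an $s$-exceedance if $\norm{D_{s,i}}>2^{-s-2}K\kappa$, and an $\infty$-exceedance if $\norm{D_{\infty,i}}>K\kappa/2$. Every $i$ with $\norm{\bar e_i}>K\kappa$ is an exceedance at some level. By Lemma~\ref{lem:approx}, \eqref{eq:decay} and Markov's inequality, the exceedance probabilities satisfy
\[
 \pi_\infty\le(2/K)^\nu e^{-x},\qquad
 \pi_s\le(2^{s+2}/K)^\nu e^{-\theta u_s/2}\quad(1\le s\le S).
\]
If $u=1$, then $D_{0,i}=0$. If $u\ge2$, then $\theta u\le2$. In either case $\pi_0\le3(8A/K)^2e^{-\theta u_0/2}$.

By \eqref{eq:hopf}, for large $K$ and outside an event of probability $e^{-x}/2$, every $(-L,L]$ holds at most $L/100$ $\infty$-exceedances.

\emph{Step 2: bad cells.}
The cells of level $s\le S$ are the intervals $((j-1)u_s,ju_s]$, $j\in\mathbb Z$. Call such a cell $Q$ bad if more than a fraction $2^{-s}/100$ of its points are $s$-exceedances. Markov's inequality and $\theta u_s\ge2^s$ give
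\begin{equation}
 \Pp(Q\text{ is bad})\le100\cdot2^s\pi_s\le\varepsilon\,e^{-\theta|Q|/4},
 \qquad\varepsilon=1/6400,
 \label{eq:bad}
\end{equation}
once $K$ is large in terms of $\nu$ and $A$. Since $\ell+M_s\le2u_s$, this event depends only on the innovations in $Q^+$, the interval of length $3|Q|$ with the same right endpoint as $Q$.

Let $L\ge L_0$. At each level, the cells meeting $(-L,L]$ have total length at most $4L$. Summed over the levels, those that are not bad hold at most $8L/100$ exceedances of their own level. Let $B(L)$ be the number of points of $(-L,L]$ covered by bad cells. Outside the exceptional event of Step~1, the event in the lemma forces $B(L)>0.16L$ for some $L\ge L_0$. Therefore $B(L')>0.08L'$ for some $L'=2^jL_0$, $j\ge0$.

\emph{Step 3: chains of bad cells.}
A finite family of intervals has a disjoint subfamily covering at least half of its union: pass to a minimal subcover and split it into alternate members. Apply this to the $Q^+$. If $B(L')>0.08L'$, there is a family of bad cells meeting $(-L',L']$ whose extensions are disjoint and for which $\sum|Q|\ge L'/100$.

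For a fixed family with disjoint extensions, the events in \eqref{eq:bad} are independent. The number of cells meeting $(-L',L']$ is at most $\sum_s4L'/u_s\le8\theta L'$. Summing over all families gives
\[
 \Pp\{B(L')>0.08L'\}\le e^{-\theta L'/400}(1+\varepsilon)^{8\theta L'}\le e^{-\theta L'/800}.
\]
Finally, $\theta L'\ge2^jKx/2$ and $x>1$. For large $K$, the sum of these bounds over $j\ge0$ is at most $e^{-x}/2$. This completes the proof.

\subsection{Proof of Theorem~\ref{thm:upper}}

Let $\cE$ be the event that every $I_{L,j}$ holds at most $L/4$ indices $i$ with $\norm{\bar e_i(\lceil t_L^{-2}\rceil)}>Kt_L$. Stationarity and Lemma~\ref{lem:density} give \eqref{eq:level}.

Each medoid in Step~1 uses more than $L/2$ moving averages. Suppose the mean stays within $\rho$ of $f$ on $I_{L,j}$. On $\cE$, Lemma~\ref{lem:medoid} then gives
\begin{equation}
 \norm{\widehat m_{L,j}-f}\le3(\rho+Kt_L).
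 \label{eq:centre}
\end{equation}
Taking $\rho=0$ shows that every flagged interval contains a change.

Let $\tau_b$ be visible at length $L$, with $\tau_b\in I_{L,j}$. By \eqref{eq:centre}, the interval $H_{L,j}\subset(\tau_b-2L,\tau_b+2L]$ is flagged. It therefore meets a selected interval $H$ of length $3L'$ with $L'\le L$, possibly itself. The interval $H$ and its two flanking windows lie in $(\tau_b-6L,\tau_b+6L]\subset(\tau_{b-1},\tau_{b+1}]$. Thus $\tau_b$ is the only change that $H$ can contain, and $H$ contains it. Selected intervals are disjoint, so (a) follows.

For (b), work on $\cE$. Apply \eqref{eq:centre} with $\rho=\kappa_b$ to the two windows that flagged $H$. This gives $200Kt_{L'}<6(\kappa_b+Kt_{L'})$, so $\kappa_b>32Kt_{L'}$. The flanking windows have constant means and lie on opposite sides of $\tau_b$. Hence $\widehat m^-$ and $\widehat m^+$ are within $\kappa_b/10$ of $\mu_{\tau_b}$ and $\mu_{\tau_b+1}$, respectively. It follows that $0.8\kappa_b\le\widehat\kappa\le1.2\kappa_b$, that the vote takes place, and that
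\[
 0.1\kappa_b<K\widehat t\le0.3\kappa_b.
\]
At most two deterministic values $t\in2^{\mathbb Z}$ satisfy these inequalities.

Fix one of them, put $\ell=\lceil t^{-2}\rceil$, and suppose $\widehat t=t$. Then $\ell\le L'$. If $i\in H$ and $\norm{\bar e_i(\ell)}\le Kt$, we have $v_i=-1$ for $i\le\tau_b$ and $v_i=1$ for $i\ge\tau_b+\ell$. Indeed, $\bar X_i(\ell)$ is within $0.4\kappa_b$ of the correct centre and at least $0.6\kappa_b$ from the other.

Let $d=|\widehat\tau_b-\tau_b|\ge r$. By minimality, at least half of the $d$ votes between $\widehat\tau_b$ and $\tau_b$ have the wrong sign. Hence $(\tau_b-d,\tau_b+d]$ holds at least $d/2-(\ell-1)$ indices with $\norm{\bar e_i(\ell)}>Kt$. If $r>4(\ell-1)$, this count exceeds $d/4$, and Lemma~\ref{lem:density} bounds the probability by $e^{-\cost(t,\lceil r/K\rceil)}$. Summing over $t$ and using monotonicity proves (b) when $r>4(\ell-1)$ for each candidate. Otherwise $t^2r<4$ for some candidate. The cost in (b) is then below $4$, and the stated bound exceeds one.

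\section{Proofs of the minimax results}

\subsection{Proof of Lemma~\ref{lem:plateau}}

The variable $V_0$ depends only on $\eta_0,\ldots,\eta_{1-M}$. At most $M^2$ intervals contain $0$, so $\Pp(V_0=1)\le p$. This gives the first assertions, including \eqref{eq:plateaunorm}.

At most $10LM$ intervals meet $\cW$. Any given collection of them is entirely closed with probability at least $(1-p/M^2)^{10LM}\ge e^{-10L/M}\ge q$. This proves the bound for $V=0$.

To obtain $V=\ind_I$, close every interval that meets $\cW$ and is not contained in $I$. Independently, require the open subintervals of $I$ to cover $I$. If $|I|\le M$, the second event has probability at least $p/M^2$. For $M=5L$ the product is at least $e^{-2}p/(25L^2)\ge q/L^2$.

Suppose $|I|>M$, and put $u=\max(1,\lfloor M/4\rfloor)\ge M/7$. Split $I$ into consecutive pieces with lengths between $u$ and $2u-1$. There are at least two and at most $35L/M$ pieces. Extend a piece by fewer than $u$ points into each neighbouring piece. The result is a subinterval of $I$ of length at most $4u-3\le M$.

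An interior piece has $u^2$ such extensions, so one of them is open with probability at least $p/98$. An end piece has $u$ extensions, and the corresponding probability is at least $p/(98M)$. These events are increasing. Increasing events of independent variables are positively correlated \citep{Harris}, so the covering probability is at least $M^{-2}(p/98)^{35L/M}$. This bound also holds when $|I|\le M$. Since $p\le1/2$ and $M\le5L$,
\[
 e^{-10L/M}M^{-2}(p/98)^{35L/M}\ge\frac{p^{300L/M}}{25L^2},
\]
which completes the proof.

\subsection{Proof of Lemma~\ref{lem:sites}}

Place $N$ translates of $\cW=(0,5L]$ in the sample. For (a), take $N=\lfloor n/(10L)\rfloor$ and offsets $(10j-9)L$. For (b), take $N=J$ and offsets $(2j-1)\Delta$. In both cases the gaps between windows are at least $5L$. Give each window an independent uniform label $\omega_j\in\{0,1\}$. In local coordinates put $S_0=(0,L]$, $S_1=(3L,4L]$ and $S_2=(4L,5L]$.

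First consider the plateau process. For (a), the mean is zero except in windows with label $1$. There it equals $\kappa\psi$ on $(s_0,s_1]$, where $(s_0,s_1)$ is uniform on $S_0\times S_1$. For (b), the mean rises by $\kappa\psi$ once in each window, at a uniform point of $S_{\omega_j}$. All these means belong to $\Theta_n(\kappa,\Delta)$. Outside the windows they do not depend on the labels.

Let $Z_j$ record the observations in window $j$ and the states of the intervals crossing its boundary. No interval meets two windows, so the pairs $(\omega_j,Z_j)$ are independent. The sample is a function of the $Z_j$ and of further variables independent of these pairs.

The two conditional laws of $Z_j$ share a component of mass $q$. To see this, consider outcomes in $\mathcal N$, subtract the known constant, and divide by $\kappa$.
\begin{itemize}[leftmargin=2em]
\item In (a), the pattern $\ind_{(s_0,s_1]}$ arises from noise under label $0$. Under label $1$ it arises from the mean with $V=0$. By Lemma~\ref{lem:plateau} it has probability at least $q/L^2$ under both labels. There are $L^2$ such patterns.
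\item In (b), consider $\ind(i>s_0)+\ind(i>s_1)-\ind(i>s_2)$ with $s_l\in S_l$. It arises from a change at $s_0$ with $V=\ind_{(s_1,s_2]}$, and from a change at $s_1$ with $V=\ind_{(s_0,s_2]}$. It has probability at least $q/L^3$ under both labels. There are $L^3$ such patterns.
\end{itemize}

For Gaussian errors, fix $s_0=L$ and $s_1=4L$, and let $Z_j$ be the observations in window $j$. The two conditional laws have Kullback--Leibler divergence $3\kappa^2L/(2\sigma^2)$. The inequality $\int\min(dP,dQ)\ge\frac12e^{-{\rm KL}(P,Q)}$ \citep[Lemma~2.6]{Ts} again gives a common component of mass $q$.

Generate each $Z_j$ from the common component with probability $q$, independently of the labels. Suppose this happens in some window, and take the first such window. Given the choices of component, the sample and all other labels, its label is still uniform. The two values of that label lead to different $J$ in (a), and to locations more than $2r$ apart in (b). Any estimator therefore fails with conditional probability at least $1/2$. Its Bayes risk is at least
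\[
 \tfrac12\{1-(1-q)^N\}\ge\tfrac14\min(1,qN),
\]
which proves both claims.

\subsection{Proofs of Theorem~\ref{thm:minimax} and Corollary~\ref{cor:poly}}

For the upper bounds take $\cL=\{L\}$ with $L=\lfloor\Delta/6\rfloor\ge\Delta/12$ and $t_L=\kappa/(207K)$. Let $C\ge207K$. If $t_L^2L<2$, then $\overline\pi(\Delta)\ge e^{-2}$ and both bounds exceed one. Otherwise every change is visible, and Theorem~\ref{thm:upper} gives both bounds by monotonicity of the cost.

For the lower bounds let $L$ be $\Delta$ or $r$. Put $\sigma=1/\norm{g_0}_{L^\nu}$, $C_0=\max(2,1/\sigma)$ and $x=\cost(C_0\kappa,300L)$. By Lemma~\ref{lem:sites}, it suffices to find errors in $\mathcal P(\nu,\fd)$ for which $q\ge e^{-x}/200$.

If $x=300C_0^2\kappa^2L$, take $e_i=\sigma g_i\psi$. Otherwise $x=300Lh/M_*$ for some $M_*\le300L$, where $h=h_{C_0\kappa}(M_*)$. Take the plateau process with $M=\min(M_*,5L)$ and $p=e^{-h}$. Then $p\le1/2$ and $\kappa(2p)^{1/\nu}\le\fd_{M_*-1}$, so the process belongs to $\mathcal P(\nu,\fd)$ by Lemma~\ref{lem:plateau}. If $M=5L$, then $q=e^{-h}/200\ge e^{-x}/200$. If $M<5L$, then $q=e^{-x}/25$. This proves the theorem.

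For the corollary, note that for each $b>0$ there is $C_b$ such that
\begin{equation}
 y\max(1,z-b\log y)\ge z-C_b,\qquad y\ge1,\ z\in\mathbb R.
 \label{eq:elementary}
\end{equation}
Indeed, if $z-b\log y\ge b$, the left side is at least $z-b\log y+b(y-1)\ge z$. Otherwise $z<b+b\log y\le y+C_b$.

Apply \eqref{eq:elementary} with $y=L/M$, $b=\nu\alpha$ and $z=\nu\log(\kappa L^\alpha)$. It shows that $M=L$ attains the inner minimum in \eqref{eq:cost} up to an additive constant. Hence
\begin{equation}
 e^{-\cost(\kappa,L)}\asymp e^{-\kappa^2L}+\min\{1,(\kappa L^\alpha)^{-\nu}\},
 \label{eq:polycost}
\end{equation}
with constants depending on $(\nu,\alpha)$. Substitution in \eqref{eq:cnt} and \eqref{eq:loc} gives the corollary.

\subsection{Proof of Theorem~\ref{thm:iff}}

Put $\alpha=\beta+1$ and $y_n=\log(n/\Delta_n)\ge\log10$.

\emph{Sufficiency.}
Choose $s_n\to\infty$ with $\kappa_n^2\Delta_n/(s_n^2y_n)\to\infty$. Apply the procedure of Theorem~\ref{thm:minimax} to $X_i/s_n$, with $A=2$ and jump size $\kappa_n/s_n$. This estimator does not depend on the error law.

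Fix a process in $\mathcal A(\nu,\beta)$ and write $d(M)=\norm{e_0-e_{0,M}}_{L^\nu}$. For $M'\ge M$, the pairs $(e_0,e_0^{(M)})$ and $(e_{0,M'},e_0^{(M)})$ have the same law. Thus $d(M')\le2\norm{e_0-e_0^{(M)}}_{L^\nu}\le2d(M)$. Consequently $\bar d_M=\sup_{M'\ge M}d(M')$ satisfies
\[
 M^\alpha\bar d_M\le C\sum_{M/2\le j\le M}j^\beta d(j)\longrightarrow0.
\]
For large $n$, the scaled errors satisfy Assumption~\ref{ass:profile} with $A=2$ and $\fd_M=\bar d_M/s_n$ for $M\ge1$.

Let $r_n=\lceil\Delta_n/C\rceil$, with $C$ from \eqref{eq:cnt}. It suffices to show that $\cost(\kappa_n/(Cs_n),r_n)-y_n\to\infty$. The Gaussian term has this property by the choice of $s_n$. Since $\kappa_n$ is bounded, \eqref{eq:iff} makes $r_n$ at least a positive power of $n$. The terms with $M\le\sqrt{r_n}$ are at least $\sqrt{r_n}$, so they have the property too.

For $M>\sqrt{r_n}$ we have $\bar d_{M-1}\le\epsilon_nM^{-\alpha}$, where $0<\epsilon_n\to0$. By \eqref{eq:elementary}, these terms are at least
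\[
 \nu\log(\kappa_nr_n^\alpha/\epsilon_n)-C'\ge y_n+\nu\log(1/\epsilon_n)-C''.
\]
The last step uses the second condition in \eqref{eq:iff}. Sufficiency follows.

\emph{Necessity.}
Suppose $\kappa_n^2\Delta_n\le By_n$ along a subsequence. Take $e_i=\sqrt{2B}\,g_i\psi$. Then $q\ge\Delta_n/(2n)$ in Lemma~\ref{lem:sites}(a), so the risk stays bounded away from zero along that subsequence.

Suppose the second condition fails. Choose $n_1<n_2<\cdots$ such that $\kappa_n\Delta_n^\alpha(\Delta_n/n)^{1/\nu}\le2^{-l}$ at $n=n_l$. Let $e^{[l]}$ be independent plateau processes with parameters $(\kappa_n,5\Delta_n,\Delta_n/n)$ at $n=n_l$. By Lemma~\ref{lem:plateau},
\[
 \norm{e_0^{[l]}}_{L^\nu}+\sum_{M\ge1}(1+M)^\beta\norm{e_0^{[l]}-e_{0,M}^{[l]}}_{L^\nu}\le C2^{-l}.
\]
Hence $e=\sum_le^{[l]}$ converges almost surely and in $L^\nu$, and belongs to $\mathcal A(\nu,\beta)$.

At $n=n_l$, apply Lemma~\ref{lem:sites}(a) to $e^{[l]}$, with $q=\Delta_n/(200n)$. It bounds the risk of every randomized estimator below by a positive absolute constant. Adding the other independent components is a randomization. The same bound therefore holds for $e$ at every $n_l$.

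\subsection{Proof of Theorem~\ref{thm:adapt}}

Let $\Sigma=\sum_L(n/L)(t_LL^\alpha)^{-\nu}$ and $p_L=c_0(t_LL^\alpha)^{-\nu}/\max(1,\Sigma)$, where $c_0\le1/2$. Add to $\sigma g_i\psi$ independent plateau processes with parameters $(t_L,2L,p_L)$, $L\in\cL$. By Lemma~\ref{lem:plateau}, the approximation coefficient at lag $M\ge1$ is at most
\[
 (2c_0)^{1/\nu}\sum_{L\in\cL:\,2L>M}L^{-\alpha}\le Cc_0^{1/\nu}(M+1)^{-\alpha}.
\]
The $L^\nu$ norm is at most $1/2+Cc_0^{1/\nu}$. For small $c_0$ the process belongs to $\mathcal P(\nu,\fd)$.

Component $L$ has at most $4Ln$ intervals meeting $(0,n]$, each open with probability $p_L/(4L^2)$. Their probabilities, over all components, sum to at most $\sum_Lnp_L/L=c_0\min(1,\Sigma)\le1/2$. At least $Ln/2$ intervals of component $L$ are of the form in (ii). Thus, with probability at least $c_0\min(1,\Sigma)/16$, exactly one interval meeting $(0,n]$ is open and it has that form.

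Take the mean to be zero and condition on such a configuration. The sample then has the law of an alternative in (ii), so the test rejects with conditional probability at least $1/2$. By (i), $\gamma\ge c_0\min(1,\Sigma)/32$.

\section{Proofs for the ridge scan}

\subsection{Proof of Lemma~\ref{lem:trim}}

Consider consecutive blocks of length $\ell$, and let $U_j$ be $\ell^{-1/2}$ times the sum of the errors in block $j$. Write $U_j=U_j^0+U_j^1+U_j^2$. Here $U_j^0$ is the conditional expectation of $U_j$ given the innovations in block $j$, and $U_j^0+U_j^1$ is its conditional expectation given those in blocks $j-1$ and $j$. The $U_j^0$ are independent and identically distributed. The pairs $(U_j^0,U_j^1)$ are one-dependent. As in Lemma~\ref{lem:approx}, and since $\alpha>1$,
\begin{equation}
 \norm{U_j-U_j^0}_{L^\nu}+\norm{U_j^1}_{L^\nu}\le C\ell^{-1/2},\qquad
 \norm{U_j^2}_{L^\nu}\le C\ell^{1/2-\alpha}.
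 \label{eq:blocks}
\end{equation}

A sum of $\ell$ stationary Hilbert-valued martingale differences has $L^\nu$ norm at most $C_\nu\sqrt\ell$ times that of one term \citep{Pinelis}. Applying this to the $G_{i,M}$ and summing over $M$ gives $\norm{U_j^0}_{L^\nu}\le\norm{U_j}_{L^\nu}\le C$. Moreover, $e_u^{(u)}$ is centered and independent of $e_0$, so $\norm{\E(e_u\otimes e_0)}_1=O(u^{-\alpha})$ as $u\to\infty$. Together with \eqref{eq:blocks}, this yields
\begin{equation}
 \norm{\E(U_j^0\otimes U_j^0)-\Omega}_1\le C\ell^{-c}.
 \label{eq:cov}
\end{equation}

\emph{Part (a).}
Take $\ell=m$. At most $n^{1-\vartheta}$ of the $Y_j$ differ from $(U_{2j}-U_{2j-1})/\sqrt2$. We make three replacements and measure each in trace norm.
\begin{itemize}[leftmargin=2em]
\item Replacing those $Y_j$ changes $\widehat\Omega$ by at most $2n^{1-\vartheta}n^{\vartheta/4}/N=O(n^{-\vartheta/4})$.
\item Removing the truncation then changes it by $O_\Pp(n^{-\vartheta(\nu-2)/8})$.
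\item Replacing $U_j$ by $U_j^0$ changes it by $O_\Pp(m^{-1/2})$.
\end{itemize}
What remains is an average of $N$ independent rank-one operators whose common mean satisfies \eqref{eq:cov}. Their norms have bounded moments of order $s=\min(2,\nu/2)>1$. For independent centered elements of a Hilbert space, $\E\norm{\sum_j\zeta_j}^s\le C\sum_j\E\norm{\zeta_j}^s$ by symmetrization. Applying this to the operators and to their traces gives
\[
 \norm{\widehat\Omega-\Omega}_{\rm HS}+|\tr\widehat\Omega-\tr\Omega|=O_\Pp(n^{-c}).
\]
Since $\Omega+a_n\tr(\Omega)\Id\succeq c(\log n)^{-1/2}\Id$, part (a) follows with a smaller $c$.

\emph{Part (b).}
Now $\ell=\lfloor|I|/k\rfloor$, where $k=n^{o(1)}$ and $|I|\ge n^\vartheta/4$. By \eqref{eq:blocks} and \eqref{eq:critical},
\begin{equation}
 \Pp\Big(\max_{j\le k}\norm{U_j^2}>\frac1k\Big)
 \le n^{o(1)}|I|^{1-1/\vartheta_*}
 \le\frac{|I|}n\,n^{1-\vartheta/\vartheta_*+o(1)}.
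 \label{eq:far}
\end{equation}
The last exponent is negative because $\vartheta>\vartheta_*$.

Call block $j$ irregular if $\norm{U_j^0}>T/10$ or $\norm{U_j^1}>1/k$. The probability $\pi$ of this event is at most $CT^{-\nu}+C(k/\sqrt\ell)^\nu$. Since $\nu>2$, we have $k\pi\to0$. Blocks of equal parity are irregular independently. Thus the probability of at least $2\lceil\log n\rceil$ irregular blocks is at most $2(k\pi)^{\lceil\log n\rceil}\le n^{-2}$ for large $n$.

Exclude this event and the event in \eqref{eq:far}. Every regular block then has $\norm{U_j}\le T/5$. By Lemma~\ref{lem:medoid}, all regular blocks are retained, and every retained block has $\norm{U_j}\le2T$. Put $\xi_j=U_j^0\ind(\norm{U_j^0}\le T/10)$. The sum of the retained $U_j$ differs from $\sum_{j\le k}\xi_j$ by $O(T\log n)$. Also $\sqrt k\,\norm{\E\xi_1}\le C\sqrt k\,T^{1-\nu}=O\{(\log n)^{-2}\}$. Hence
\begin{equation}
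 \sqrt{|I|}\,(\widehat\mu_I-\mu)
 =\Big\{1+O\Big(\frac1{\log n}\Big)\Big\}
 \Big[\frac1{\sqrt k}\sum_{j=1}^k(\xi_j-\E\xi_j)+O\{(\log n)^{-2}\}\Big],
 \label{eq:expansion}
\end{equation}
where the first factor is a scalar.

Let $\mathcal R=\{\Omega+a_n\tr(\Omega)\Id\}^{-1}$, so that $\norm{\mathcal R}_{\rm op}\le C\sqrt{\log n}$. Put $\zeta_j=k^{-1/2}\mathcal R^{1/2}(\xi_j-\E\xi_j)$ and $Z=\norm{\sum_j\zeta_j}$. We use the inequality of \citet{Bousquet}, applied to the linear functionals of norm at most one. For independent, identically distributed, centered $\zeta_j$ with $\norm{\zeta_j}\le b$ and $v=\norm{\sum_j\E(\zeta_j\otimes\zeta_j)}_{\rm op}$, it states that
\[
 \Pp\big\{Z>\E Z+\sqrt{2x(v+2b\,\E Z)}+bx/3\big\}\le e^{-x}.
\]
Here $b\le C(\log n)^{-11/4}$ and $\E Z\le C(\log n)^{1/4}$. The covariance of $\xi_j$ is dominated by $\E(U_j^0\otimes U_j^0)$, so \eqref{eq:cov} gives $v\le1+O(n^{-c})$. For $x\le2\log n$, it follows that $Z\le\sqrt{2x}+C(\log n)^{1/4}$ with probability at least $1-e^{-x}$. Together with \eqref{eq:expansion}, this proves (b).

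\subsection{Proof of Theorem~\ref{thm:ridge}}

Each power of two $L$ contributes at most $C(n/L)(\log n)^2$ intervals to $\mathcal I_n$. Hence $\sum_{I\in\mathcal I_n}|I|/n\le C(\log n)^3$. Apply Lemma~\ref{lem:trim}(b) with $x=\log(n/|I|)+4\log\log n$. The failure probabilities sum to $O(1/\log n)$. Since $\sqrt{2x}\le\sqrt{2\log(n/|I|)}+\sqrt{8\log\log n}$, Lemma~\ref{lem:trim}(a) completes the proof of (a).

For (b), choose the power of two $L$ with $2L\le\Delta_n<4L$, and round the endpoints of $I_n$ inward to its grid. This gives $I\in\mathcal I_n$ with $I\subset I_n$ and $|I|=\{1-O(1/\log n)\}\Delta_n$. In the same way, for large $n$ there is $H\in\mathcal I_n$ disjoint from $I_n$ with $|H|\ge n/4$.

The sets $\mathcal C_I$ and $\mathcal C_H$ are balls in the norm $(|I|\,\widehat\fq)^{1/2}$. Their radii sum to $\sqrt{2\log(n/\Delta_n)}+O\{(\log n)^{1/3}\}$. By Lemma~\ref{lem:trim} with $x=\sqrt{\log n}$, the distance between their centres is at least
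\[
 \{1-o_\Pp(1)\}\sqrt{(2+\epsilon)\log(n/\Delta_n)}-O_\Pp\{(\log n)^{1/4}\}.
\]
Since $\log(n/\Delta_n)\ge\epsilon\log n$, the balls are disjoint with probability tending to one.

For (c), consider $N_0=\lfloor n/\Delta_n\rfloor$ disjoint positions. By the Cameron--Martin formula, their likelihood ratios $\Lambda_j$ are independent with mean one under the null. Under the $j$th alternative, $\log\Lambda_j$ is $N(s_n/2,s_n)$ with $s_n=\Delta_n\fq_0(\delta_n)$. Put $t=N_0^{1-\epsilon/4}$. Then
\[
 \E_0\{\Lambda_j\ind(\Lambda_j>t)\}=\Pp_j(\Lambda_j>t)\longrightarrow0.
\]
The average of the variables $\Lambda_j\ind(\Lambda_j\le t)$ has null variance at most $t/N_0\to0$. Hence $\E_0|N_0^{-1}\sum_j\Lambda_j-1|\to0$. The total variation distance between the null law and the uniform mixture of these alternatives tends to zero, which proves (c).

\begin{thebibliography}{99}\footnotesize

\bibitem[Arias-Castro et~al.(2005)]{ADH}
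Arias-Castro, E., Donoho, D.~L. and Huo, X. (2005). Near-optimal detection of geometric objects by fast multiscale methods. \emph{IEEE Trans. Inform. Theory} 51, 2402--2425.

\bibitem[Aue et~al.(2018)]{ARS}
Aue, A., Rice, G. and S\"onmez, O. (2018). Detecting and dating structural breaks in functional data without dimension reduction. \emph{J. R. Stat. Soc. B} 80, 509--529.

\bibitem[Berkes et~al.(2009)]{Berkes}
Berkes, I., Gabrys, R., Horv\'ath, L. and Kokoszka, P. (2009). Detecting changes in the mean of functional observations. \emph{J. R. Stat. Soc. B} 71, 927--946.

\bibitem[Bousquet(2002)]{Bousquet}
Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math. Acad. Sci. Paris} 334, 495--500.

\bibitem[Chan and Walther(2013)]{CW}
Chan, H.~P. and Walther, G. (2013). Detection with the scan and the average likelihood ratio. \emph{Statist. Sinica} 23, 409--428.

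\bibitem[Cho and Kirch(2022)]{CK}
Cho, H. and Kirch, C. (2022). Two-stage data segmentation permitting multiscale change points, heavy tails and dependence. \emph{Ann. Inst. Statist. Math.} 74, 653--684.

\bibitem[Dedecker et~al.(2018)]{DGM}
Dedecker, J., Gou\"ezel, S. and Merlev\`ede, F. (2018). Large and moderate deviations for bounded functions of slowly mixing Markov chains. \emph{Stoch. Dyn.} 18, 1850017.

\bibitem[Fearnhead and Rigaill(2019)]{FR}
Fearnhead, P. and Rigaill, G. (2019). Changepoint detection in the presence of outliers. \emph{J. Amer. Statist. Assoc.} 114, 169--183.

\bibitem[Fryzlewicz(2024)]{Fr}
Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{J. Amer. Statist. Assoc.} 119, 1633--1646.

\bibitem[Harris(1960)]{Harris}
Harris, T.~E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

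\bibitem[H\"ormann and Kokoszka(2010)]{HK}
H\"ormann, S. and Kokoszka, P. (2010). Weakly dependent functional data. \emph{Ann. Statist.} 38, 1845--1884.

\bibitem[Hsu and Sabato(2016)]{HS}
Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. \emph{J. Mach. Learn. Res.} 17(18), 1--40.

\bibitem[Kirch et~al.(2026)]{KRW}
Kirch, C., Rano\v{s}ov\'a, H. and Wendler, M. (2026). Fully functional weighted testing for abrupt and gradual location changes in functional time series. arXiv:2601.16058.

\bibitem[Kutta et~al.(2025)]{KDW}
Kutta, T., Dette, H. and Wang, S. (2025). Multiscale change point detection for functional time series. Preprint.

\bibitem[Li and Xu(2026)]{LX}
Li, H. and Xu, H. (2026). Adaptable high-dimensional change point detection via ridge regularization. arXiv:2605.24838.

\bibitem[Li et~al.(2023)]{LCWY}
Li, M., Chen, Y., Wang, T. and Yu, Y. (2023). Robust mean change point testing in high-dimensional data with heavy tails. Preprint.

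\bibitem[Liu et~al.(2021)]{LGS}
Liu, H., Gao, C. and Samworth, R.~J. (2021). Minimax rates in sparse, high-dimensional change point detection. \emph{Ann. Statist.} 49, 1081--1112.

\bibitem[Liu et~al.(2013)]{LXW}
Liu, W., Xiao, H. and Wu, W.~B. (2013). Probability and moment inequalities under dependence. \emph{Statist. Sinica} 23, 1257--1272.

\bibitem[Nemirovsky and Yudin(1983)]{NY}
Nemirovsky, A.~S. and Yudin, D.~B. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.

\bibitem[Pilliat et~al.(2023)]{PCV}
Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal multiple change-point detection for high-dimensional data. \emph{Electron. J. Stat.} 17, 1240--1315.

\bibitem[Pinelis(1994)]{Pinelis}
Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.

\bibitem[Rice and Zhang(2022)]{RZ}
Rice, G. and Zhang, C. (2022). Consistency of binary segmentation for multiple change-point estimation with functional data. \emph{Statist. Probab. Lett.} 180, 109228.

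\bibitem[Tsybakov(2009)]{Ts}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Verzelen et~al.(2023)]{VFLR}
Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. \emph{Ann. Statist.} 51, 1586--1610.

\bibitem[Wang et~al.(2020)]{WYR}
Wang, D., Yu, Y. and Rinaldo, A. (2020). Univariate mean change point detection: penalization, CUSUM and optimality. \emph{Electron. J. Stat.} 14, 1917--1961.

\bibitem[Zhao and Feng(2026)]{ZF}
Zhao, P. and Feng, L. (2026). Adaptive ridge-regularized Hotelling change-point tests for functional data. arXiv:2607.16976.

\end{thebibliography}
\end{document}
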